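\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Sharp Criterion for the Existence of Optimal Actuator Locations
in Approximate Control of Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
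We consider the Dirichlet heat equation on a bounded $C^2$ domain, with
multiplicative noise whose coefficient is bounded, adapted and independent of
the space variable. The control acts in the drift through a bounded
deterministic time profile $\rho$ that does not vanish identically near the
final time $T$. We look for the actuator of prescribed volume that minimizes
the cost of reaching a target within a fixed positive mean-square tolerance.
We prove that an optimal actuator exists for every random target if and only if
\[
\int_0^T\Big(\frac1s\log\frac{m(T)}{m(s)}\Big)^{1/2}ds=\infty,
\qquad m(s)=\int_{T-s}^T\rho(t)^2\,dt .
\]
It is then unique whenever the cost is positive. If the integral converges, as
it does for $\rho\equiv1$, every compactly supported density of the prescribed
mass with values in $[0,1]$ is the unique relaxed optimum for some random
target. For the equation without noise, we obtain the latter conclusion with
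deterministic targets on short horizons, provided the integral converges with
an extra factor $|\log s|$.
\end{abstract}

\section{Introduction}

Throughout the paper, $w$ is a real Brownian motion on a complete probability
space $(\Omega,\cF,\bP)$, $\{\cF_t\}_{t\ge0}$ is its augmented filtration, and
$T>0$. The set $D\subset\R^d$ is a bounded connected open set of class $C^2$,
and
\[
D_r=\{x\in D\mid\dist(x,\partial D)>r\}.
\]
We write $|G|$ for the Lebesgue measure of a set $G$, $\chi_G$ for its indicator
function, and $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of
$L^2(D)$. Targets belong to
\[
\cH=L^2(\Omega,\cF_T,\bP;L^2(D)),
\]
whose inner product is $\langle\cdot,\cdot\rangle$. Controls belong to the
space $\cU=L^2_\cF(0,T;L^2(D))$ of square integrable adapted processes. The
Dirichlet Laplacian in $L^2(D)$ is denoted by $A$, its semigroup by
$S_s=e^{sA}$, and the kernel of $S_s$ by $p_s(x,x')$.

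Fix $y_0\in L^2(D)$ and a bounded real progressively measurable process $a$.
We study the equation
\begin{equation}\label{eq:main}
\begin{cases}
dy=Ay\,dt+\rho(t)\chi_G\,u(t)\,dt+a(t)y\,dw(t),\quad t\in(0,T),\\
y(0)=y_0 .
\end{cases}
\end{equation}
The measurable set $G\subseteq D$ is the actuator. The deterministic function
$\rho\in L^\infty(0,T)$ is its \emph{time profile}. We always assume that
\begin{equation}\label{eq:m}
m(s):=\int_{T-s}^T\rho(t)^2\,dt>0\qquad\text{for all }s\in(0,T].
\end{equation}
Three profiles are common. The profile $\rho\equiv1$ is the one in \cite{YZ}.
The profile $\rho=\chi_E$ restricts the control to a measurable set of times,
as in \cite{Lu,YZ16}. In that case \eqref{eq:m} is L\"u's necessary and
sufficient condition for approximate controllability from an open set
\cite{Lu}: a control that stops before $T$ cannot respond to the last
increments of the noise. Finally, $\rho(t)=e^{-c/(T-t)}$ amounts to measuring
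the cost with a time weight of Carleman type \cite{FI}.

Fix $\e>0$ and $\alpha\in(0,1)$. For a target $y_1\in\cH$, the cost of the
actuator $G$ is
\begin{equation}\label{eq:cost}
N_\e(G)=\inf\big\{\|u\|_\cU^2\ \big|\ \E\|y(T;G,u)-y_1\|^2\le\e\big\}.
\end{equation}
An \emph{optimal actuator location} is a set $G^*\in\cW$ such that
\begin{equation}\label{eq:classical}
N_\e(G^*)=\inf_{G\in\cW}N_\e(G),\qquad
\cW=\{G\subseteq D\text{ measurable}\mid |G|=\alpha|D|\}.
\end{equation}
Let $y^0$ be the solution of \eqref{eq:main} with $u=0$. We call the target
\emph{nontrivial} if $\E\|y^0(T)-y_1\|^2>\e$. For any other target, all
actuators have cost zero.

Our first result determines when \eqref{eq:classical} is solvable for all
targets. The answer does not depend on $D$, $a$, $y_0$, $\e$ or $\alpha$. Put
\begin{equation}\label{eq:I}
\ell(s)=\log\frac{m(T)}{m(s)},\qquad
I(\rho)=\int_0^T\sqrt{\frac{\ell(s)}{s}}\,ds .
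\end{equation}

\begin{theorem}\label{thm:main}
Problem \eqref{eq:classical} has a solution for every $y_1\in\cH$ if and only
if $I(\rho)=\infty$. If $I(\rho)=\infty$ and the target is nontrivial, then
the following also hold.
\begin{enumerate}
\item[(1)] The solution $G^*$ is unique up to null sets, and
$|G_n\triangle G^*|\to0$ for every minimizing sequence $\{G_n\}\subset\cW$.
\item[(2)] If in addition $\liminf_{s\to0}s\,\ell(s)>0$, then $G^*=\{H>c\}$ for
a real analytic function $H$ on $D$, and $\overline{G^*}\subset D$. In
particular, $G^*$ is open and has finitely many components and finite
perimeter.
\end{enumerate}
\end{theorem}

No monotonicity or continuity of $\rho$ is required. For example, if
$\rho(t)=\exp(-(T-t)^{-p})$ with $p>0$, then $I(\rho)=\infty$ exactly when
$p\ge1$, so the Carleman exponent is critical. If $\rho=\chi_E$ with
\[
E=\bigcup_{k\ge k_0}\big(T-2^{-k},\ T-2^{-k}+e^{-2^k/k^q}\big)
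\]
and $k_0$ large, then $I(\rho)=\infty$ exactly when $q\le2$. For
$\rho\equiv1$ the integral converges.

Since $\cW$ is not compact, problem \eqref{eq:classical} is usually relaxed.
One replaces $\chi_G$ in \eqref{eq:main} by $\sqrt\theta$, where $\theta$
belongs to
\[
\Theta=\Big\{\theta\in L^\infty(D;[0,1])\ \Big|\ \int_D\theta\,dx=\alpha|D|\Big\},
\]
and defines $N_\e(\theta)$ as in \eqref{eq:cost}. A minimizer of $N_\e$ over
$\Theta$ is called an \emph{optimal density}. For null controls, optimal
densities and their description as Nash equilibria were obtained by Guo, Xu
and Yang \cite{GXY} for the heat equation, and by Yang and Zhong \cite{YZ16}
for the stochastic equation. The one-dimensional computations of M\"unch and
Periago \cite{MP} suggest that optimal densities need not be indicator
functions. Optimal sets are known to exist in related problems where the
switching function is analytic, such as sensor design with randomized initial
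data \cite{PTZ} and control by moving shapes \cite{PoTZ}. See \cite{MPT} for
the worst-case observability constant, and \cite{AW,KKS} for actuator design
by shape and topological derivatives.

Our starting point is the paper \cite{YZ} of Yang and Zhong. It takes
$\rho\equiv1$, reduces to $y_1=0$, and states that \eqref{eq:classical} is
solvable. The argument there shows that an optimal density equals $1$ on
$\{H>c\}$ and $0$ on $\{H<c\}$, where $H$ is the energy density of the adjoint
state. It does not determine the density on $\{H=c\}$, which may have positive
measure. For $I(\rho)=\infty$, we prove that this set is null. For
$I(\rho)<\infty$, our second result shows that optimal densities are
essentially arbitrary.

\begin{theorem}\label{thm:universal}
Assume $I(\rho)<\infty$. Let $\theta\in\Theta$ vanish outside a compact subset
of $D$. Then there is a nontrivial target $y_1\in\cH$ for which $\theta$ is
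the only optimal density. If $\theta$ is not an indicator function, problem
\eqref{eq:classical} has no solution for this target.
\end{theorem}

These targets are random. When $a=0$ and $y_1\in L^2(D)$, replacing $u$ by
$\E u$ shows that \eqref{eq:cost} is the usual cost for the deterministic heat
equation. In that setting we show that the criterion is sharp up to one
logarithm, once the horizon is allowed to be short.

\begin{theorem}\label{thm:det}
Let $a=0$ and $r>0$, and assume that
\begin{equation}\label{eq:Ilog}
\int_0^T\sqrt{\frac{\ell(s)}{s}}\;|\log s|\,ds<\infty .
\end{equation}
There is $\tau_0>0$ with the following property. If $0<\tau<\tau_0$ and $\rho$
is replaced by $\rho\chi_{(T-\tau,T)}$, then every $\theta\in\Theta$ that
vanishes outside $D_r$ is the only optimal density for some nontrivial
deterministic target $y_1\in L^2(D)$.
\end{theorem}

Thus, for the deterministic heat equation with
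$\rho(t)=\exp(-(T-t)^{-p})$, optimal actuator locations exist for all horizons
and all data if and only if $p\ge1$.

We know of no earlier necessary and sufficient condition for the solvability of
\eqref{eq:classical}. Its form comes from the theory of quasi-analytic
functions. The existence proof follows the idea of Beurling's theorem on
functions with rapid analytic approximations \cite[Chapter VII]{Ko}. This is
needed because the divergence of $I(\rho)$ alone gives no bound on higher
derivatives of $H$. The converse combines Ingham's construction \cite{In} with
finite speed of propagation for the wave equation, used as in \cite{CGT}.

Three questions are not settled here. The negative results concern suitably
chosen targets, and do not decide the particular case $y_1=0$ when
$I(\rho)<\infty$. We do not treat $\e=0$. We also do not know whether the
logarithm and the short horizon can be removed from Theorem \ref{thm:det}.

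Section \ref{sec:2} describes the optimal densities by Nash equilibria. Section
\ref{sec:3} proves the assertions of Theorem \ref{thm:main} for
$I(\rho)=\infty$. Section \ref{sec:4} proves Theorem \ref{thm:universal}, and
with it the remaining implication of Theorem \ref{thm:main}. Section
\ref{sec:5} proves Theorem \ref{thm:det}.

\section{Characterization of the optimal densities}\label{sec:2}

The arguments of this section follow \cite{FPZ,YZ}. We give them because we
need general targets and profiles.

For $\eta\in\cH$, let $z(\cdot;\eta)$ be the first component of the solution of
\[
dz=-Az\,dt-a(t)Z\,dt+Z\,dw(t),\qquad z(T)=\eta .
\]
Set $\cE_t=\exp(\int_0^ta\,dw-\frac12\int_0^ta^2\,ds)$. It\^o's formula gives
\begin{equation}\label{eq:z}
z(t;\eta)=\cE_t^{-1}\,\E\big[\cE_T\,S_{T-t}\eta\mid\cF_t\big],
\end{equation}
and $z(t;\eta)\to\eta$ in $\cH$ as $t\to T$. Since $a$ is bounded,
$\E[(\cE_T/\cE_t)^2\mid\cF_t]\le C$. Hence
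\begin{equation}\label{eq:zbound}
\E|z(t,x;\eta)|^2\le C\,\E|(S_{T-t}\eta)(x)|^2 .
\end{equation}
Define the integrable functions
\[
H_{\eta,\eta'}(x)=\int_0^T\rho(t)^2\,\E\big[z(t,x;\eta)\,z(t,x;\eta')\big]\,dt,
\qquad H_\eta=H_{\eta,\eta}.
\]

\begin{lemma}\label{lem:const}
If $H_\eta$ is constant almost everywhere in $D$, then $\eta=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:zbound} and Hardy's inequality,
\[
\int_D\frac{H_\eta(x)}{\dist(x,\partial D)^2}\,dx
\le C\int_0^T\E\|\nabla S_s\eta\|^2\,ds\le C\|\eta\|_\cH^2 .
\]
The function $\dist(\cdot,\partial D)^{-2}$ is not integrable, so the constant
is zero. By \eqref{eq:m}, there are times $t_n\to T$ with $z(t_n;\eta)=0$.
Therefore $\eta=0$.
\end{proof}

For $\theta\in\Theta$, define $L_\theta:\cU\to\cH$ by
$L_\theta u=y(T;\theta,u)-y^0(T)$. Applying It\^o's formula to $(y,z)$ shows
that $L_\theta^*\eta=\rho\sqrt\theta\,z(\cdot;\eta)$. So
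$\Lambda_\theta=L_\theta L_\theta^*$ satisfies
\begin{equation}\label{eq:gram}
\langle\Lambda_\theta\eta,\eta'\rangle=\int_D\theta H_{\eta,\eta'}\,dx .
\end{equation}
Put $g=y_1-y^0(T)$ and
\[
f(\theta,\eta)=2\langle g,\eta\rangle-2\sqrt\e\,\|\eta\|_\cH-\int_D\theta H_\eta\,dx .
\]
A pair $(\theta^*,\eta^*)\in\Theta\times\cH$ is a \emph{Nash equilibrium} if
\[
f(\theta^*,\eta)\le f(\theta^*,\eta^*)\le f(\theta,\eta^*)
\qquad\text{for all }(\theta,\eta)\in\Theta\times\cH.
\]

\begin{lemma}\label{lem:nash}
Suppose the target is nontrivial.
\begin{enumerate}
\item[(1)] A Nash equilibrium exists. A pair $(\theta^*,\eta^*)$ is one if and
only if $\eta^*\neq0$, the density $\theta^*$ maximizes
$\int_D\theta H_{\eta^*}\,dx$ over $\Theta$, and
\begin{equation}\label{eq:euler}
g=\Lambda_{\theta^*}\eta^*+\sqrt\e\,\eta^*/\|\eta^*\|_\cH .
\end{equation}
\item[(2)] Let $(\theta^*,\eta^*)$ be a Nash equilibrium. Then
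$\min_\Theta N_\e=f(\theta^*,\eta^*)$, and $\theta$ is an optimal density if
and only if $(\theta,\eta^*)$ is a Nash equilibrium.
\item[(3)] We have $\inf_\cW N_\e=\min_\Theta N_\e$. Thus $G\in\cW$ solves
\eqref{eq:classical} if and only if $\chi_G$ is an optimal density.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The constant $\alpha$ belongs to $\Theta$. We claim that
$\{\eta\mid f(\alpha,\eta)\ge0\}$ is bounded. Otherwise it contains a sequence
with $\|\eta_n\|_\cH\to\infty$, and the unit vectors
$\tilde\eta_n=\eta_n/\|\eta_n\|_\cH$ satisfy
\[
\int_DH_{\tilde\eta_n}\,dx\to0,\qquad\langle g,\tilde\eta_n\rangle\ge\sqrt\e .
\]
A weak limit point $\tilde\eta$ is then nonzero, while $H_{\tilde\eta}=0$ by
weak lower semicontinuity. This contradicts Lemma \ref{lem:const}.

It follows that the concave upper semicontinuous function
$\min_\Theta f(\cdot,\eta)$, which vanishes at $\eta=0$, attains its maximum at
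some $\eta^*$. The set $\Theta$ is convex and weak$^*$ compact. The function
$f$ is affine and weak$^*$ continuous in $\theta$, and concave and continuous
in $\eta$. The minimax theorem \cite{Si} gives
$\min_\theta\sup_\eta f=\max_\eta\min_\theta f$. Any $\theta^*$ attaining the
left side forms a Nash equilibrium with $\eta^*$.

Since $\|g\|_\cH>\sqrt\e$, we have $f(\theta,tg)>0$ for small $t>0$. Hence $0$
never maximizes $f(\theta,\cdot)$. Away from $0$ this concave function is
differentiable, and \eqref{eq:euler} says that its gradient vanishes. This
proves the characterization.

(2) If $\|L_\theta u-g\|_\cH\le\sqrt\e$, then
$\|u\|_\cU^2\ge2\langle L_\theta u,\eta\rangle-\|L_\theta^*\eta\|_\cU^2\ge f(\theta,\eta)$.
Therefore
\begin{equation}\label{eq:weak}
N_\e(\theta)\ge f(\theta,\eta)\qquad\text{for all }\theta\in\Theta,\ \eta\in\cH .
\end{equation}
By \eqref{eq:euler}, the control $L_{\theta^*}^*\eta^*$ meets the tolerance and
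has cost $f(\theta^*,\eta^*)$. Thus, for every $\theta\in\Theta$,
\[
N_\e(\theta)\ge\sup_\eta f(\theta,\eta)\ge f(\theta,\eta^*)\ge f(\theta^*,\eta^*)=N_\e(\theta^*).
\]
So the first component of every equilibrium is optimal. If $\theta$ is optimal,
all these inequalities are equalities, and $(\theta,\eta^*)$ is an equilibrium.

(3) The value $V(\e)=\max_\eta\min_\theta f$ is a finite convex function of
$\sqrt\e>0$, hence continuous. Let $(\theta,\eta)$ be an equilibrium for a
tolerance $\e'\in(0,\e)$. Choose $G_n\in\cW$ with $\chi_{G_n}\to\theta$
weakly$^*$. For $s>0$ the operator $S_s$ is compact, so
$\|S_s(\chi_{G_n}-\theta)S_s\|\to0$. By \eqref{eq:z}, \eqref{eq:gram} and
dominated convergence, $\Lambda_{\chi_{G_n}}\to\Lambda_\theta$ in norm. For
large $n$, the control $L_{\chi_{G_n}}^*\eta$ therefore meets the tolerance
$\e$, and its cost tends to $V(\e')$. Hence
$V(\e)\le\inf_\cW N_\e\le V(\e')$. Now let $\e'\uparrow\e$.
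\end{proof}

Equation \eqref{eq:euler} can also be read as the definition of a target.

\begin{lemma}\label{lem:target}
Let $\eta\ne0$, and let $\theta$ maximize $\int_D\theta H_\eta\,dx$ over
$\Theta$. Then the target
\[
y_1=y^0(T)+\Lambda_\theta\eta+\sqrt\e\,\eta/\|\eta\|_\cH
\]
is nontrivial, and $\theta$ is an optimal density for it. Every optimal density
$\theta'$ maximizes the same integral and satisfies
\begin{equation}\label{eq:orth}
\int_D(\theta'-\theta)H_{\eta,\eta'}\,dx=0\qquad\text{for all }\eta'\in\cH .
\end{equation}
If $a=0$ and $\eta$ is deterministic, then $y_1$ is deterministic.
\end{lemma}

\begin{proof}
We have
$\langle g,\eta\rangle-\sqrt\e\|\eta\|_\cH=\int_D\theta H_\eta\,dx\ge\alpha\int_DH_\eta\,dx>0$,
so $\|g\|_\cH>\sqrt\e$. By Lemma \ref{lem:nash}, both $(\theta,\eta)$ and
$(\theta',\eta)$ are equilibria. Thus
$\Lambda_{\theta'}\eta=\Lambda_\theta\eta$, which is \eqref{eq:orth}. In the
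deterministic case,
$\Lambda_\theta\eta=\int_0^T\rho(t)^2S_{T-t}\theta S_{T-t}\eta\,dt$.
\end{proof}

\section{Existence of classical optimal actuator locations}\label{sec:3}

The goal of this section is to show that the level sets of $H_\eta$ are null
when $I(\rho)=\infty$ and $\eta\ne0$. We first express $I(\rho)$ as a series.
The function $\ell$ is continuous and nonincreasing on $(0,T]$, with
$\ell(0+)=\infty$ and $\ell(T)=0$. Given $K>1$, we can therefore choose
$s_n\downarrow0$ such that
\begin{equation}\label{eq:sn}
\ell(s_n)=K^n,\qquad n\ge0 .
\end{equation}

\begin{lemma}\label{lem:series}
We have $I(\rho)=\infty$ if and only if $\sum_n(K^ns_n)^{1/2}=\infty$.
\end{lemma}

\begin{proof}
The integral of $(\ell(s)/s)^{1/2}$ over $(s_{n+1},s_n)$ is at most
$2(K^{n+1}s_n)^{1/2}$. Conversely, $s<s_n$ implies $K^n\le\ell(s)$. Summing a
geometric series gives
\begin{equation}\label{eq:layer}
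\sum_nK^{n/2}\chi_{(0,s_n)}(s)\le C_K\,\ell(s)^{1/2}.
\end{equation}
It remains to multiply by $s^{-1/2}$ and integrate.
\end{proof}

Fix $\eta\in\cH$ and $c\in\R$, and write $H=H_\eta$. Below, constants $C$ may
depend on $\eta$ and $c$. Removing the last $s$ units of time, we obtain
\begin{equation}\label{eq:tail}
H^s(x)=\int_0^{T-s}\rho(t)^2\,\E|z(t,x;\eta)|^2\,dt,\qquad
\|H-H^s\|_{L^1(D)}\le Ce^{-\ell(s)} .
\end{equation}

We use the following estimate of Vessella \cite{Ve}, in the form given in
\cite{AEWZ}. Suppose that $h$ is real analytic in a ball $B_{2R}\subset\R^d$
and satisfies $|\partial^\beta h|\le M|\beta|!\,(\varrho R)^{-|\beta|}$ there
for all $\beta$, with $0<\varrho\le1$. If $F$ is a subset of positive measure
of the concentric ball $B_R$, then
\begin{equation}\label{eq:vessella}
\sup_{B_R}|h|\le N\Big(\frac1{|F|}\int_F|h|\,dx\Big)^{\vartheta}M^{1-\vartheta},
\end{equation}
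where $N$ and $\vartheta\in(0,1)$ depend only on $d$, $\varrho$ and
$|F|/|B_R|$.

\begin{lemma}\label{lem:small}
There is $\vartheta\in(0,1)$, depending only on $d$, with the following
property. If $0<s<T$, $B(x,5r)\subseteq D$, $F\subseteq B(x,2r)$ and
$|F|\ge|B(x,r)|$, then
\[
\sup_{B(x,2r)}|H^s-c|\le Cr^{-d}e^{r^2/s}\Big(\int_F|H^s-c|\Big)^{\vartheta}.
\]
The constant $C$ does not depend on $s$, $x$, $r$ or $F$.
\end{lemma}

\begin{proof}
The function $U(\cdot,\tau)=\cosh(\tau\sqrt{-A})\,z(T-s;\eta)$ is harmonic on
$D\times\R$, with values in $L^2(\Omega)$. Since
$\cosh(\tau\mu)e^{-s\mu^2}\le e^{\tau^2/(4s)}$, formula \eqref{eq:z} gives
$\|U(\cdot,\tau)\|_\cH\le Ce^{\tau^2/(4s)}$. If $B(x',r)\subseteq D$, the
interior estimates for harmonic functions in the ball of radius $r$ about
$(x',0)$ yield
\[
\|\partial^\beta z(T-s,x';\eta)\|_{L^2(\Omega)}
\le Cr^{-d/2}e^{r^2/(4s)}\,|\beta|!\,(C_d/r)^{|\beta|},
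\]
where $C_d\ge1$ depends only on $d$. By the Leibniz rule,
\begin{equation}\label{eq:analytic}
\big|\partial^\beta\,\E|z(T-s,x';\eta)|^2\big|
\le Cr^{-d}e^{r^2/(2s)}\,|\beta|!\,(2C_d/r)^{|\beta|}.
\end{equation}
The right side decreases in $s$, and $r$ is bounded. So $H^s-c$ obeys the same
bounds on $B(x,4r)$, with a larger $C$. Apply \eqref{eq:vessella} with $R=2r$
and $\varrho=1/(4C_d)$ to a subset of $F$ of measure exactly $|B(x,r)|$.
\end{proof}

\begin{theorem}\label{thm:level}
If $I(\rho)=\infty$ and $\eta\ne0$, then $|\{H_\eta=c\}|=0$ for every
$c\in\R$.
\end{theorem}

\begin{proof}
Suppose that $Y=\{H=c\}$ has positive measure. Let $x_0\in D$ be any density
point of $Y$, and put $R_*=\frac12\dist(x_0,\partial D)$. Choose
$r_*\in(0,R_*/5]$ such that
\[
|Y\cap B(x_0,2r)|\ge|B(x_0,r)|\qquad\text{for }0<r\le r_* .
\]
Take $K=3/\vartheta$ in \eqref{eq:sn}. Let
$r_n=\min\{r_*,(K^{n-1}s_n)^{1/2}\}$ if this number is at least $2^{-n}$, and
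let $r_n=0$ otherwise. By Lemma \ref{lem:series},
\begin{equation}\label{eq:diverge}
\sum_nr_n=\infty .
\end{equation}

Denote by $P(n,R)$ the statement
\[
\int_{B(x_0,R)}|H-c|\,dx\le e^{-K^n}.
\]
We claim that there is $n_0$ such that
\begin{equation}\label{eq:step}
P(n,R)\ \Longrightarrow\ P(n-1,R+r_n)\qquad\text{for all }n>n_0,\ 0\le R\le R_* .
\end{equation}
This is clear when $r_n=0$. Assume $r_n>0$ and $P(n,R)$. We distinguish two
cases.
\begin{itemize}
\item If $R\ge r_n$, consider all $x$ with $|x-x_0|\le R-r_n$, and take
$F=B(x,r_n)\subseteq B(x_0,R)$.
\item If $R<r_n$, consider only $x=x_0$, and take $F=Y\cap B(x_0,2r_n)$.
\end{itemize}
In both cases $B(x,5r_n)\subseteq D$, and the balls $B(x,2r_n)$ cover
$B(x_0,R+r_n)$. Moreover, \eqref{eq:tail} gives
$\int_F|H^{s_n}-c|\le Ce^{-K^n}$. Since $r_n^2/s_n\le K^{n-1}$ and
$\vartheta K^n=3K^{n-1}$, Lemma \ref{lem:small} shows that
\[
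|H^{s_n}-c|\le C\,2^{nd}e^{-2K^{n-1}}\qquad\text{on }B(x_0,R+r_n).
\]
Using \eqref{eq:tail} once more, we get
\[
\int_{B(x_0,R+r_n)}|H-c|\,dx\le C\,2^{nd}e^{-2K^{n-1}}+Ce^{-K^n}.
\]
The constants do not depend on $n$ or $R$. So the right side is at most
$e^{-K^{n-1}}$ for large $n$, which proves \eqref{eq:step}.

Fix $n\ge n_0$. By \eqref{eq:diverge}, there is $N>n$ with
$r_{n+1}+\dots+r_N\ge R_*$. The statement $P(N,0)$ is trivial. Apply
\eqref{eq:step} with the indices $N,N-1,\dots,n+1$, reducing the radius to
$R_*$ whenever it exceeds $R_*$. We arrive at $P(n,R_*)$. Letting $n\to\infty$
shows that $H=c$ almost everywhere in $B(x_0,R_*)$.

Since this holds at every density point $x_0$, with
$R_*=\frac12\dist(x_0,\partial D)$, the set of density points of $Y$ is both
open and closed in $D$. Hence $H=c$ almost everywhere in $D$. This contradicts
Lemma \ref{lem:const}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} when $I(\rho)=\infty$]
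We may assume that the target is nontrivial. Let $(\theta^*,\eta^*)$ be a Nash
equilibrium, and put $H=H_{\eta^*}$. By Theorem \ref{thm:level}, the function
$c\mapsto|\{H>c\}|$ is continuous and equals $|D|$ at $c=0$. So
$G^*=\{H>c\}$ belongs to $\cW$ for some $c>0$. For every $\theta\in\Theta$,
\begin{equation}\label{eq:bathtub}
\int_D(\chi_{G^*}-\theta)H\,dx=\int_D|\chi_{G^*}-\theta|\,|H-c|\,dx .
\end{equation}
As $H\ne c$ almost everywhere, $\chi_{G^*}$ is the only maximizer of
$\int_D\theta H\,dx$. By Lemma \ref{lem:nash}, it is the only optimal density,
and $G^*$ is the only solution of \eqref{eq:classical}. Moreover,
\eqref{eq:weak} and \eqref{eq:bathtub} give
\[
N_\e(G)-N_\e(G^*)\ge\int_{G\triangle G^*}|H-c|\,dx\qquad\text{for }G\in\cW .
\]
This implies (1).

Under the hypothesis of (2), $m(s)\le Ce^{-2b/s}$ for some $b>0$. Integration
by parts gives
\[
\int_0^T\rho(T-s)^2e^{b/s}\,ds<\infty .
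\]
We may therefore integrate \eqref{eq:analytic} against $\rho(T-s)^2\,ds$ when
$r^2\le2b$. Hence $H$ is real analytic in $D$. By \eqref{eq:zbound},
\[
H(x)\le C\int_0^T\rho(T-s)^2p_{2s}(x,x)\,ds .
\]
Here $p_{2s}(x,x)\le(8\pi s)^{-d/2}$, and $p_{2s}(x,x)\to0$ as
$x\to\partial D$. By dominated convergence $H(x)\to0$ as $x\to\partial D$, so
$\overline{G^*}\subset D$. Thus $G^*$ is a bounded semianalytic subset of
$\R^d$. Such a set has finitely many components and finite perimeter.
\end{proof}

The theorem supplies a natural minimizing family of regular sets, even when
\eqref{eq:classical} has no solution.

\begin{corollary}
Let $\rho$ satisfy \eqref{eq:m}, and let the target be nontrivial. For
$\delta>0$, the profile $\rho_\delta(t)=\rho(t)e^{-\delta/(T-t)}$ has a unique
optimal actuator location $G_\delta$, with the properties in Theorem
\ref{thm:main}(2). For the original profile $\rho$, we have
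$N_\e(G_\delta)\to\inf_\cW N_\e$ as $\delta\to0$.
\end{corollary}

\begin{proof}
For $\rho_\delta$ we have $\liminf_{s\to0}s\,\ell(s)\ge2\delta$, which gives
the first assertion. Let $V_\delta$ be the optimal cost for $\rho_\delta$.
Since $|\rho_\delta|\le|\rho|$, we have $N_\e(G_\delta)\le V_\delta$. For fixed
$\theta$, the operator $\Lambda_\theta$ of the profile $\rho_\delta$ converges
in norm to that of $\rho$. Arguing as for Lemma \ref{lem:nash}(3), we get
$\limsup_{\delta\to0}V_\delta\le V(\e')$ for each $\e'\in(0,\e)$. Let
$\e'\uparrow\e$.
\end{proof}

\section{Non-existence of classical optimal actuator locations}\label{sec:4}

In this section $I(\rho)<\infty$. We construct a random $\eta$ such that
$H_\eta$ attains its maximum at almost every point of a prescribed compact set.

Call $\kappa:[0,\infty)\to[0,\infty)$ a \emph{weight} if it is nondecreasing and
$\int_1^\infty\kappa(\xi)\xi^{-2}\,d\xi<\infty$. Sums, positive multiples and
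dilations of weights are weights. Every weight is $o(\xi)$ at infinity.

For $0<\tau\le T$, define a probability measure and its Laplace transform by
\[
d\nu_\tau(s)=\frac{\rho(T-s)^2}{m(\tau)}\chi_{(0,\tau)}(s)\,ds,\qquad
\cL_\tau(\lambda)=\int e^{-\lambda s}\,d\nu_\tau(s).
\]
Put $\sigma(\xi)=-\log\cL_T(\xi^2)$. For $\lambda\ge0$ the function
$e^{-\lambda s}$ is nonincreasing in $s$, so $\cL_\tau\ge\cL_T$. Chebyshev's
inequality for monotone functions then gives
\begin{equation}\label{eq:cheb}
\cL_\tau(\xi_1^2+\xi_2^2)\ge e^{-\sigma(\xi_1)-\sigma(\xi_2)} .
\end{equation}

\begin{lemma}\label{lem:sigma}
The function $\sigma$ is a weight. If \eqref{eq:Ilog} holds, then also
$\int_1^\infty\sigma(\xi)\xi^{-2}\log\xi\,d\xi<\infty$.
\end{lemma}

\begin{proof}
Clearly $\sigma$ is nonnegative and nondecreasing. Restricting the integral
that defines $\cL_T$ to $(0,s)$ gives $\sigma(\xi)\le s\xi^2+\ell(s)$. Take
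$K=2$ in \eqref{eq:sn} and put $\xi_n=(2^n/s_n)^{1/2}$. Then
$\xi_n\uparrow\infty$ and $\sigma(\xi_n)\le2^{n+1}$. Hence
\[
\int_{\xi_n}^{\xi_{n+1}}\frac{\sigma(\xi)}{\xi^2}\,d\xi\le\frac{2^{n+2}}{\xi_n}=4(2^ns_n)^{1/2},
\]
and Lemma \ref{lem:series} proves the first assertion.

For large $n$ we have $\xi_n\le1/s_n$. With the factor $\log\xi$, the same
integral is then at most $C(2^ns_n)^{1/2}|\log s_n|$. These terms are summable
under \eqref{eq:Ilog}, as one sees by integrating \eqref{eq:layer} against
$s^{-1/2}|\log s|$.
\end{proof}

Say that a real even function on $\R$ has \emph{spectrum in} $[-r,r]$ if it is
the Fourier transform of a finite measure supported in that interval. If $\Phi$
is such a function, $\Phi(\sqrt{-A})$ is a superposition of the operators
$\cos(\tau\sqrt{-A})$ with $|\tau|\le r$. Waves travel with speed one, so
\begin{equation}\label{eq:speed}
\Phi(\sqrt{-A})h=\Phi(\sqrt{-\Delta_{\R^d}})h
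\qquad\text{for }h\in L^2(D)\text{ with compact support in }D_r .
\end{equation}
The following construction is classical \cite{In,Ko}.

\begin{lemma}\label{lem:ingham}
Let $\kappa$ be a weight and $r>0$. There is a radial probability measure on
$\R^d$, supported in $\{|x|\le r\}$, whose Fourier transform $\varphi(|\xi|)$
satisfies $|\varphi|\le Ce^{-\kappa}$ on $[0,\infty)$. The even extension of
$\varphi$ has spectrum in $[-r,r]$.
\end{lemma}

\begin{proof}
Choose $R$ so large that the Fourier transform of the uniform probability
measure on $B(0,R)$ has modulus at most $e^{-1}$ for $|\xi|\ge1$. Put
$N_n=\lceil\kappa(2^{n+1})\rceil$. Since $\sum_nN_n2^{-n}<\infty$, there is
$n_0$ with $R\sum_{n\ge n_0}N_n2^{-n}\le r$. Take the infinite convolution, over
$n\ge n_0$, of $N_n$ copies of the uniform probability measure on
$B(0,2^{-n}R)$. For $2^n\le|\xi|<2^{n+1}$ with $n\ge n_0$, the factors of index
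$n$ give $|\varphi(|\xi|)|\le e^{-N_n}\le e^{-\kappa(|\xi|)}$. Finally,
$\varphi$ is the Fourier transform of a one-dimensional marginal of this
measure.
\end{proof}

Next we approximate Gaussians from above by functions with small spectrum.

\begin{lemma}\label{lem:Phi}
Let $r>0$. There is an even function $\psi:\R\to(0,1]$ such that $-\log\psi$ is
a weight,
\begin{equation}\label{eq:psi}
\psi(\xi)\le C(1+\xi)^{-d-1}e^{-2\sigma(\xi)}\qquad\text{for }\xi\ge0,
\end{equation}
and the following holds. For every $\delta\in(0,1)$, there are $t>0$ and a
function $\Phi$ with spectrum in $[-r,r]$ such that
\begin{equation}\label{eq:Phi}
\max\big\{e^{-t\xi^2},\ \tfrac12\psi(\xi)^2\big\}\le\Phi(\xi)\le e^{-t\xi^2}+2\delta\psi(\xi)
\qquad\text{for all }\xi\in\R .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ingham}, there is $\varphi\ne0$ with spectrum in
$[-r/2,r/2]$ and $|\varphi(\xi)|\le C(1+\xi)^{-d-2}e^{-\sigma(\xi)}$ for
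$\xi\ge0$. Set
\[
\psi(\xi)=c\int_\xi^\infty u\,\varphi(u)^2\,du,
\]
with $c$ chosen so that $\psi(0)=1$. This function is even and positive,
decreases on $[0,\infty)$, and satisfies \eqref{eq:psi}. Since
$\psi'=-c\,\xi\varphi^2$, it has spectrum in $[-r,r]$. Thus $\psi$ is a nonzero
entire function of exponential type that is bounded on $\R$. Every such
function satisfies $\int_\R|\log|\psi||\,(1+\xi^2)^{-1}d\xi<\infty$
\cite[Chapter III]{Ko}. So $-\log\psi$ is a weight.

Convolve $\chi_{[-2r/3,2r/3]}$ with a measure from the one-dimensional case of
Lemma \ref{lem:ingham}. This gives an even function $\beta:\R\to[0,1]$,
supported in $[-r,r]$ and equal to $1$ on $[-r/3,r/3]$, with
\[
|\widehat\beta(u)|\le C(1+u^2)^{-1}\psi(2u)^2 .
\]
Let $\Phi_t$ be the Fourier transform of
$\beta(\tau)(4\pi t)^{-1/2}e^{-\tau^2/(4t)}$, and put
$R_t(\xi)=\Phi_t(\xi)-e^{-t\xi^2}$. The Gaussian tail estimate gives
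\[
|R_t(\xi)|\le2e^{-r^2/(36t)} .
\]
Also $\Phi_t(\xi)=(2\pi)^{-1}\int\widehat\beta(u)e^{-t(\xi-u)^2}du$. Splitting
this integral at $|u|=|\xi|/2$ gives
\[
|R_t(\xi)|\le Ce^{-t\xi^2/4}+C\psi(\xi)^2,
\]
with $C$ independent of $t$. Multiply the two bounds and use
$r^2/(72t)+t\xi^2/4\ge r|\xi|/9$. Since $-\log\psi(\xi)=o(|\xi|)$, we obtain
\[
|R_t(\xi)|^2\le Ce^{-r^2/(72t)}\big(e^{-r|\xi|/9}+\psi(\xi)^2\big)\le Ce^{-r^2/(72t)}\psi(\xi)^2 .
\]
Choose $t$ so small that $|R_t|\le\delta\psi/2$, and that $e^{-t\xi^2}\ge1/2$ on
the bounded set $\{\psi\ge\delta\}$. Then $\Phi=\Phi_t+\delta\psi$ satisfies
$\delta\psi/2\le\Phi-e^{-t\xi^2}\le2\delta\psi$. Considering the sets
$\{\psi\ge\delta\}$ and $\{\psi<\delta\}$ separately gives \eqref{eq:Phi}.
\end{proof}

We now find a subspace of $\cH$ on which $H_\eta$ does not depend on the noise
coefficient. Put
\[
q(s)=\rho(T-s)^2\,(T/2-s)_+ .
\]

\begin{lemma}\label{lem:noise}
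There is a real $\cF_T$-measurable random variable $M_T$ such that, for all
$X,X'\in L^2(\Omega,\cF_{T/2},\bP;L^2(D))$, the products $M_TX$ and $M_TX'$
belong to $\cH$ and
\[
H_{M_TX,\,M_TX'}(x)=\int_0^Tq(s)\,\E\big[(S_sX)(x)\,(S_sX')(x)\big]\,ds .
\]
\end{lemma}

\begin{proof}
Let $M_t=0$ for $t\le T/2$. On $[T/2,T]$, solve
\[
dM_t=J_t\,(dw(t)-a(t)\,dt),\qquad J_t=a(t)M_t+\sqrt{1+a(t)^2M_t^2}.
\]
The coefficients are uniformly Lipschitz in $M$, so there is a solution with
moments of all orders. Since $J^2-2aMJ=1$, It\^o's formula gives
\[
d(M^2)=dt+2MJ\,dw,\qquad d(\cE M)=\cE(J+aM)\,dw
\]
on $[T/2,T]$. Thus $\E[M_t^2\mid\cF_{T/2}]=(t-T/2)_+$, and $\cE M$ is a
martingale. By \eqref{eq:z}, $z(t;M_TX)=M_tS_{T-t}X$ for all $t\in[0,T]$. The
formula follows by conditioning on $\cF_{T/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Choose $r>0$ such that $\theta$ vanishes outside $D_{4r}$. Let $\{e_j\}$ be an
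orthonormal basis of $L^2(D)$ with $-Ae_j=\mu_j^2e_j$ and $\mu_j>0$. From
$p_t(x,x)\le(4\pi t)^{-d/2}$ with $t=R^{-2}$, we get
$\sum_{\mu_j\le R}e_j(x)^2\le CR^d$. Summing over dyadic ranges of $\mu_j$ gives
\begin{equation}\label{eq:weyl}
\sum_j(1+\mu_j)^{-d-1}e_j(x)^2\le C\qquad\text{in }D,
\end{equation}
with uniform convergence. Put
\[
Q_{jk}=\int_0^Tq(s)e^{-(\mu_j^2+\mu_k^2)s}\,ds .
\]
Since $q(s)\ge\frac T4\rho(T-s)^2$ for $s<T/4$, inequality \eqref{eq:cheb} with
$\tau=T/4$ gives
\begin{equation}\label{eq:Q}
C^{-1}e^{-\sigma(\mu_j)-\sigma(\mu_k)}\le Q_{jk}\le C .
\end{equation}

\emph{Step 1: a cutoff function.} Let $\psi$ be given by Lemma \ref{lem:Phi}.
Apply Lemma \ref{lem:ingham} with the weight $-2\log\psi$, and let $\zeta$ be
the convolution of the resulting measure with $\chi_{D_{3r}}$. Then
$0\le\zeta\le1$, $\zeta=1$ on $D_{4r}$, and $\supp\zeta\subset D_r$. By
\eqref{eq:speed}, $\zeta=\varphi(\sqrt{-A})\chi_{D_{3r}}$. Hence the
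coefficients $\zeta_j=(\zeta,e_j)$ satisfy
\[
|\zeta_j|\le C\psi(\mu_j)^2\,|(\chi_{D_{3r}},e_j)| .
\]
Define the symmetric matrix $\Gamma^1_{jk}=\zeta_j\zeta_k/Q_{jk}$. Using
\eqref{eq:Q}, the bound $\psi e^\sigma\le C$ and the Cauchy--Schwarz
inequality, we get
\begin{equation}\label{eq:G1}
\sum_{j,k}|\Gamma^1_{jk}v_jv_k|
\le C\Big(\sum_j|\zeta_j|e^{\sigma(\mu_j)}|v_j|\Big)^2
\le C\sum_j\psi(\mu_j)^2v_j^2 .
\end{equation}

\emph{Step 2: a covariance operator.} Let $\delta\in(0,1)$, to be fixed below,
and take $t$ and $\Phi$ from Lemma \ref{lem:Phi}. Let $\Gamma^0$ be the
diagonal operator with entries $\Phi(\mu_j)/Q_{jj}$. Since $\Phi\le C_t\psi$,
estimates \eqref{eq:psi}, \eqref{eq:weyl} and \eqref{eq:Q} show that $\Gamma^0$
has finite trace. By \eqref{eq:Phi} and \eqref{eq:Q}, its entries are at least
$c\,\psi(\mu_j)^2$, where $c>0$ does not depend on $\delta$. In view of
\eqref{eq:G1}, there is $b>0$, \emph{independent of $\delta$}, such that
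\[
\Gamma=\Gamma^0+b\,\Gamma^1\qquad\text{satisfies}\qquad
\tfrac12\Gamma^0\le\Gamma\le\tfrac32\Gamma^0 .
\]
So $\Gamma$ has finite trace, and $(\Gamma v,v)>0$ for $v\neq0$.

Wiener integrals over $(0,T/2)$ provide a sequence of independent standard
normal variables. Hence there is an $\cF_{T/2}$-measurable centered Gaussian
element $X$ of $L^2(D)$ with covariance $\Gamma$. Set $\eta=M_TX$. By Lemma
\ref{lem:noise},
\begin{equation}\label{eq:H}
H_\eta=\sum_{j,k}\Gamma_{jk}Q_{jk}\,e_je_k=H^0+b\,\zeta^2,\qquad
H^0=\sum_j\Phi(\mu_j)e_j^2 .
\end{equation}
The square partial sums of the double series converge in $L^1(D)$.

\emph{Step 3: the maximum of $H_\eta$.} By \eqref{eq:weyl}, the operator
$\Phi(\sqrt{-A})$ has a continuous kernel, whose diagonal is $H^0$. By
\eqref{eq:speed}, this kernel agrees on $D_r\times D_r$ with that of
$\Phi(\sqrt{-\Delta_{\R^d}})$. Therefore
\[
H^0=c_0:=(2\pi)^{-d}\int_{\R^d}\Phi(|\xi|)\,d\xi\qquad\text{on }D_r .
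\]
The lower bound in \eqref{eq:Phi} gives $c_0\ge(4\pi t)^{-d/2}$. The upper
bound, with \eqref{eq:psi} and \eqref{eq:weyl}, gives
\[
H^0(x)\le p_t(x,x)+C\delta\le c_0+C\delta\qquad\text{for all }x\in D,
\]
where $C$ does not depend on $\delta$. Fix $\delta$ with $C\delta<b$. Then
\eqref{eq:H} shows that $H_\eta\le c_0+b$ almost everywhere in $D$, with
equality on $D_{4r}$. So $\theta$ maximizes $\int_D\theta H_\eta\,dx$ over
$\Theta$. Lemma \ref{lem:target} provides a nontrivial target for which
$\theta$ is an optimal density.

\emph{Step 4: uniqueness.} Let $\theta'$ be an optimal density for this target,
and put
\[
v=\sum_jQ_{j1}\big((\theta'-\theta)e_1,e_j\big)\,e_j\in L^2(D).
\]
Use \eqref{eq:orth} with $\eta'=M_T\,(X,v)\,e_1$. By Lemma \ref{lem:noise},
\[
0=\int_0^Tq(s)\,\E\Big[(X,v)\big((\theta'-\theta)S_se_1,S_sX\big)\Big]ds
=\E(X,v)^2=(\Gamma v,v).
\]
Thus $v=0$, and so $(\theta'-\theta)e_1=0$. Since $e_1\ne0$ almost everywhere,
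$\theta'=\theta$. The last assertion of the theorem now follows from Lemma
\ref{lem:nash}(3).
\end{proof}

For small $r$, the density $\theta=(\alpha|D|/|D_r|)\chi_{D_r}$ belongs to
$\Theta$ and is not an indicator function. Theorem \ref{thm:universal}
therefore completes the proof of Theorem \ref{thm:main}.

\section{The deterministic heat equation}\label{sec:5}

Assume now that $a=0$ and that \eqref{eq:Ilog} holds. In Section \ref{sec:4},
$H_\eta$ depended linearly on the covariance $\Gamma$. For deterministic $\eta$
we have to solve a quadratic equation instead. We do so in a weighted Fourier
algebra.

Define
\[
\Sigma(t)=2t\int_t^\infty\frac{\sigma(u)}{u^2}\,du\quad(t>0),\qquad\Sigma(0)=0 .
\]
Since $\sigma$ is nondecreasing, $\Sigma\ge2\sigma$ and
$\Sigma'(t)=(\Sigma(t)-2\sigma(t))/t\ge0$. By Fubini's theorem and Lemma
\ref{lem:sigma}, $\Sigma$ is a weight. This is the only place where the
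logarithm in \eqref{eq:Ilog} is used. For $0<t\le t'$,
\begin{equation}\label{eq:subadd}
\Sigma(t)+\Sigma(t')-\Sigma(t+t')\ge2t\int_t^{2t}\frac{\sigma(u)}{u^2}\,du\ge\sigma(t).
\end{equation}
For functions on $\R^d$ and $j=0,1,2$, put
\[
[h]_j=(2\pi)^{-d}\int_{\R^d}|\widehat h(\xi)|\,e^{j\Sigma(|\xi|)}\,d\xi,\qquad[h]=[h]_1 .
\]
These norms dominate the supremum norm, and they are submultiplicative by
\eqref{eq:subadd}. Let $\cA$ be the Banach algebra of real functions with
$[h]<\infty$. It contains all translates of Gaussians.

Fix $\tau\le T$, and let $P_s$ be the Fourier multiplier with symbol
\[
\pi_s(\xi)=e^{-s|\xi|^2}/\cL_\tau(|\xi|^2).
\]
We have $\int\pi_s\,d\nu_\tau(s)=1$ and $0<\pi_s(\xi)\le e^{\sigma(|\xi|)}$.
Hence, for $h\in\cA$,
\begin{equation}\label{eq:P}
\|P_0h\|_{L^\infty}\le[h],\qquad\int P_sh\,d\nu_\tau=h,\qquad\int[P_sh]\,d\nu_\tau=[h].
\end{equation}
The same two facts give
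$\int\pi_s(\xi)\pi_s(\xi')\,d\nu_\tau\le e^{\sigma(\min\{|\xi|,|\xi'|\})}$.
Together with \eqref{eq:subadd}, this shows that
\begin{equation}\label{eq:B}
B(h,h'):=\int P_sh\,P_sh'\,d\nu_\tau\qquad\text{satisfies}\qquad[B(h,h')]\le[h]\,[h'].
\end{equation}
None of these bounds depends on $\tau$.

Apply Lemma \ref{lem:ingham} with the weight $2\Sigma(\xi)+\sqrt\xi$, and
convolve with indicator functions. We obtain
$\zeta_0,\zeta\in C_c^\infty(D;[0,1])$ with finite norms $[\,\cdot\,]_2$, such
that $\zeta_0=1$ on $D_r$ and $\zeta=1$ on $\supp\zeta_0$. We may assume that
$D_r$ is nonempty. The next lemma estimates the effect of the boundary.

\begin{lemma}\label{lem:boundary}
For a bounded continuous function $h$ on $\R^d$, put
$V_sh=S_s(h|_D)-(e^{s\Delta}h)|_D$, where $e^{s\Delta}$ is the heat semigroup
of $\R^d$. Then $[\zeta V_sh]\le Cs\|h\|_{L^\infty}$ for $0<s\le T$.
\end{lemma}

\begin{proof}
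The function $v_s=V_sh$ solves the heat equation in $D$, vanishes at $s=0$, and
is bounded by $2\|h\|_{L^\infty}$. Choose $\beta\in C_c^\infty(D)$ equal to $1$
near $\supp\zeta$, and let $\gamma_t$ be the heat kernel of $\R^d$. Duhamel's
formula for $\beta v$ gives
\[
\zeta v_s=\int_0^s\!\!\int_D\zeta\,\big(\gamma_{s-t}(\cdot-x')\Delta\beta(x')
-2\nabla\gamma_{s-t}(\cdot-x')\cdot\nabla\beta(x')\big)\,v_t(x')\,dx'\,dt .
\]
It suffices to bound $[k]$, where $k$ is $\zeta\gamma_t(\cdot-x')$ or
$\zeta\partial_i\gamma_t(\cdot-x')$, uniformly for $0<t\le T$ and
$x'\in\supp\nabla\beta$.

Such points $x'$ stay away from $\supp\zeta$. So the derivatives of $k$ up to
order $d+1$ are $O(e^{-c/t})$ for some $c>0$, and $[k]_0\le Ce^{-c/t}$. Since
$\Sigma(\xi)=o(\xi)$, we also have
\[
[k]_2\le[\zeta]_2\int_{\R^d}(1+|\xi|)e^{-t|\xi|^2+2\Sigma(|\xi|)}\,d\xi\le Ce^{c/t}
\]
with the same $c$. The Cauchy--Schwarz inequality gives
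$[k]^2\le[k]_0[k]_2\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We use the profile $\rho\chi_{(T-\tau,T)}$. For $h\in\cA$, put
\[
\eta(h)=(1+P_0h)|_D,\qquad v_s=V_s(1+P_0h).
\]
Then $S_s\eta(h)=1+P_sh+v_s$ in $D$. By \eqref{eq:P},
\begin{equation}\label{eq:Hdet}
\frac{H_{\eta(h)}}{m(\tau)}=1+2h+B(h,h)+R(h),\qquad
R(h)=\int\big(2v_s+2v_sP_sh+v_s^2\big)\,d\nu_\tau .
\end{equation}
By \eqref{eq:P} and Lemma \ref{lem:boundary}, $h\mapsto\zeta^2R(h)$ is a
continuous quadratic polynomial from $\cA$ to $\cA$. On the unit ball, this map
and its derivative have norm at most $C\tau$.

Put $b=1/(4[\zeta_0])$, and consider the equation
\begin{equation}\label{eq:fixed}
\Psi(h):=2h+B(h,h)+\zeta^2R(h)=b\,\zeta_0 .
\end{equation}
On the ball $[h]\le1/4$, estimate \eqref{eq:B} shows that the map
\[
h\mapsto\tfrac12\big(b\,\zeta_0-B(h,h)-\zeta^2R(h)\big)
\]
has norm at most $5/32+C\tau$ and Lipschitz constant at most $1/4+C\tau$. For
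small $\tau$, equation \eqref{eq:fixed} therefore has a solution $h$ in this
ball. The derivative $\Psi'(h)$ differs from twice the identity by at most
$1/2+C\tau$ in norm, so it is invertible on $\cA$.

Let $\eta=\eta(h)$. By \eqref{eq:Hdet} and \eqref{eq:fixed},
\[
H_\eta/m(\tau)=1+b\,\zeta_0\qquad\text{on }\{\zeta=1\}.
\]
Since $1+P_0h\ge3/4$, the maximum principle gives $0\le S_s\eta\le1+P_sh$.
Hence $R(h)\le0$. On $D\cap\{\zeta<1\}$ we have $\zeta_0=0$, and so
\[
H_\eta/m(\tau)\le1+2h+B(h,h)=1-\zeta^2R(h)\le1+C\tau<1+b
\]
for small $\tau$. Thus the maximum of $H_\eta$ is $m(\tau)(1+b)$, and it is
attained exactly on $\{\zeta_0=1\}\supseteq D_r$.

Let $\theta\in\Theta$ vanish outside $D_r$. It maximizes
$\int_D\theta H_\eta\,dx$, so Lemma \ref{lem:target} gives a nontrivial
deterministic target for which it is an optimal density. Any optimal density
$\theta'$ maximizes the same integral, and therefore vanishes outside
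$\{\zeta_0=1\}$. For $h'\in\cA$ and $\eta'=(P_0h')|_D$, differentiating
\eqref{eq:Hdet} gives
\[
2H_{\eta,\eta'}=m(\tau)\,\Psi'(h)h'\qquad\text{on }\{\zeta=1\}.
\]
Since $\Psi'(h)$ is onto, \eqref{eq:orth} shows that $\theta'-\theta$, extended
by zero, is orthogonal to every element of $\cA$. In particular, its
convolution with a Gaussian vanishes. Hence $\theta'=\theta$.
\end{proof}

\end{document}
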